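# NEWTON'S METHOD BASED ON GRAPHICAL DERIVATIVES CAN DIVERGE FOR ALMOST EVERY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz mapping is differentiable almost everywhere, so one may expect that Newton's method for a metrically regular Lipschitz equation $H(x)=y$ needs semismoothness only at exceptional right-hand sides. We show that this is false. In every dimension $n\ge2$ there is a bi-Lipschitz mapping, with distortion arbitrarily close to one, such that for almost every right-hand side and almost every starting point the error more than doubles at each step after the second. All the iterates are points of differentiability. The number of steps is sharp, since the first two steps from a nearby random point are superlinear in probability. For strongly convex minimization, divergence almost everywhere is possible exactly when $n\ge2$ and the condition number exceeds $2$. The divergence results follow from a general theorem that prescribes the derivatives met by almost all Newton sequences.

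**Key words.** nonsmooth equations, Newton's method, graphical derivatives, metric regularity, semismoothness, almost everywhere divergence

**AMS subject classification.** 49J53, 65H10, 65K15, 90C30

## 1 Introduction

Consider the system of equations
$$H(x)=y,\tag{1.1}$$
where $H\colon\mathbb R^n\to\mathbb R^n$ is locally Lipschitzian and $y$ is a parameter. Newton's method was extended to such systems by Pang [15] via directional derivatives, and by Kummer [13] and Qi and Sun [16] via generalized Jacobians. Hoheisel, Kanzow, Mordukhovich and Phan [7] proposed the iteration
$$y-H(x^k)\in DH(x^k)(d^k),\qquad x^{k+1}:=x^k+d^k,\qquad k=0,1,2,\ldots,\tag{1.2}$$
where $DH$ is the graphical derivative. They showed that metric regularity makes (1.2) solvable even when $H$ has no directional derivatives. Their superlinear convergence theorem also uses an approximation condition (H2) at the solution $\bar x$. For Lipschitz mappings it amounts to the estimate that defines semismoothness, with directional differentiability left out. Conditions of this kind remain central in later work; see, e.g., [4, 5, 10, 14].

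Some such condition is needed at an individual solution. Kummer [13] (see also [12, Example BE.1]) constructed a bi-Lipschitz real function, differentiable at its zero, for which Newton's method alternates from almost every starting point. That function is piecewise affine away from its zero, so local convergence returns as soon as the right-hand side is changed.

Metric regularity concerns all right-hand sides near a given one, whereas (H2) concerns a single solution. This suggests the following question.

> *For a fixed Lipschitz and metrically regular mapping, does (1.2) converge for almost every $y$, at least from most starting points near the solution?*

A positive answer looks plausible. By the theorems of Rademacher and Lebesgue, at almost every $\bar x$ the derivative exists and $H'(x)$ is close to $H'(\bar x)$ for most nearby $x$. A Newton step from any such $x$ is very accurate.

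We prove that the answer is negative, and we determine how far the plausible argument is correct. The main results are as follows.

- For $n\ge2$ there is a mapping of distortion arbitrarily close to one for which, for almost every pair $(x^0,y)$,
$$\|x^{k+1}-\bar x\|>2\|x^k-\bar x\|>0\quad\text{for all }k\ge2$$
(Theorem 4.1).
- For every locally Lipschitzian and metrically regular mapping, the first two steps are superlinear in probability (Theorem 4.2). Thus differentiability almost everywhere guarantees *exactly two* good steps.
- For gradients of strongly convex functions with condition number $\kappa$ and $n\ge2$, the worst-case rate $\kappa-1$ can be approached for almost all $(x^0,y)$ simultaneously (Theorem 5.2). Divergence almost everywhere is possible if and only if $n\ge2$ and $\kappa>2$ (Corollary 5.3).

In our examples $H$ is Fréchet differentiable at all the iterates. The step in (1.2) is therefore unique, and no choice of steps avoids the failure. The same sequences are generated by the classical Newton formula and are admissible in the methods of [15, 16].

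The closest earlier result known to us is Kummer's example. The counterexample of Bolte and Pauwels [2] for Newton's flow, and the study of Newton's method for typical $C^1$ real functions by Dudák and Steele [3], also concern one right-hand side. Our proof uses several known devices: the local constancy of the Newton map of a piecewise affine function, as in [3, 13]; piecewise affine approximation of gradients, as in convex integration [11]; an elementary case of Alberti's Lusin-type theorem [1]; and derivatives varying slowly in $\log\|x\|$, as in John [8]. The new ingredient is a probabilistic steering argument that handles almost all starting points and right-hand sides at once.

The paper is organized as follows. Section 2 collects the tools. Section 3 proves the general theorem on prescribing derivatives. Section 4 derives the divergence result and discusses its sharpness. Section 5 treats strongly convex minimization, and Section 6 contains concluding remarks.

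We write $\|\cdot\|$ for the Euclidean and operator norms, $B_r(x)$ for closed balls, $|E|$ for Lebesgue measure, and $\alpha_n:=|B_1(0)|$.

## 2 Tools of Variational Analysis and Approximation

The *graphical derivative* $DH(x)(d)$ consists of all limits of $(H(x+t_jd_j)-H(x))/t_j$ with $t_j\downarrow0$ and $d_j\to d$. The mapping $H$ is *metrically regular* around $a$ if there is $\mu>0$ such that
$$\operatorname{dist}(x;H^{-1}(y))\le\mu\|y-H(x)\|\quad\text{for all }(x,y)\text{ near }(a,H(a)).$$

Let $H$ be locally Lipschitzian and metrically regular around every point. By [7, Propositions 3.2 and 4.6], the subproblem in (1.2) is solvable, and every step has the form
$$x^{k+1}=x^k+A_k^{-1}\big(y-H(x^k)\big),\qquad A_k\in\partial_CH(x^k),\tag{2.1}$$
provided that the matrices in Clarke's generalized Jacobian $\partial_CH(x^k)$ are nonsingular. If $H$ is differentiable at $x^k$, then $H'(x^k)$ is nonsingular, and the unique step is (2.1) with $A_k=H'(x^k)$; see [7, Proposition 2.2].

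Throughout Sections 2 and 3, $\mathbb L$ is either the space of all $n\times n$ matrices or the space of symmetric ones. We fix a nonempty, open and connected set $\mathcal A\subset\mathbb L$ and a number $\Lambda$ with
$$\|A\|\le\Lambda,\qquad\|A^{-1}\|\le\Lambda\qquad\text{for all }A\in\mathcal A.$$
We use three classes of mappings of $\mathbb R^n$ into itself:

- $\mathcal S$ consists of the $C^1$ mappings $F$ with $F'(x)\in\mathcal A$ for all $x$.
- $\mathcal X$ consists of the uniform limits of mappings in $\mathcal S$, with the metric $\min\{1,\|F-G\|_\infty\}$.
- $\mathcal U$ consists of the compactly supported $C^1$ mappings $u$ with $u'(x)\in\mathbb L$ for all $x$.

In the symmetric case all these mappings are gradients. By Hadamard's global inverse function theorem, each $F\in\mathcal S$ is a bijection, and both $F$ and $F^{-1}$ are $\Lambda$-Lipschitz. Since $\|F^{-1}-G^{-1}\|_\infty\le\Lambda\|F-G\|_\infty$, the same holds in $\mathcal X$, and $F^{-1}(y)$ is continuous in $(F,y)$.

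For a Lipschitz mapping $u$ put
$$\|u\|_*:=\|u\|_\infty+\|u'\|_{L^1}+\sup_B\frac1{|B|}\int_B\|u'-(u')_B\|,\qquad c(u;x):=\sup_{h\ne0}\frac{\|u(x+h)-u(x)\|}{\|h\|}.$$
Here $B$ runs over all balls and $(u')_B$ is the mean over $B$, so the last term in $\|u\|_*$ is the BMO seminorm of $u'$. The quantity $c(u;x)$ is a seminorm in $u$. For $u\in\mathcal U$ we have $\|u'(x)\|\le c(u;x)\le\|u'\|_\infty$, and $c(u;\cdot)$ is continuous because $u'$ is uniformly continuous.

We need the following *cut-off* operation. Given $\theta\in(0,1)$, a ball $B_r(a)$, and a $C^1$ mapping $g$ with $g'\in\mathbb L$, there is $u\in\mathcal U$ supported in the interior of $B_r(a)$ such that
$$u=g\ \text{ on }B_{\theta r}(a),\qquad r^{-1}\|u\|_\infty+\|u'\|_\infty\le C_{n,\theta}\sup_{B_r(a)}\big(r^{-1}\|g\|+\|g'\|\big).\tag{2.2}$$
Indeed, take $u=\chi g$ with a rescaled bump function $\chi$. In the symmetric case take $u=\nabla(\chi\varphi)$, where $\nabla\varphi=g$ and $\varphi(a)=0$.

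The first lemma is an elementary case of the construction in [1].

**Lemma 2.1 (prescribing a derivative on a large set).** *Let $Q$ be an open ball and $\beta>0$. There is a constant $C$ with the following property. For every measurable $V\colon Q\to\mathbb L$ with finitely many values and every $\gamma>0$, some $v\in\mathcal U$ supported in $Q$ satisfies*
$$|\{x\in Q\mid v'(x)\ne V(x)\}|\le\beta,\qquad\|v\|_\infty\le\gamma,\qquad\|v'\|_\infty\le C\sup_Q\|V\|.$$

**Proof.** The Lebesgue density and Vitali covering theorems give finitely many disjoint, arbitrarily small balls $B_{r_i}(a_i)\subset Q$ such that every $x\in Q$ outside a set of measure $\beta/2$ lies in some $B_{r_i}(a_i)$ and has $V(x)=V(a_i)$. Choose $\theta$ with $(1-\theta^n)|Q|\le\beta/2$, and let $v$ be the sum of the cut-offs (2.2) of the mappings $V(a_i)(x-a_i)$. $\square$

The next lemma changes the derivative by a large amount on a small set.

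**Lemma 2.2 (traps).** *For all $A,M\in\mathcal A$ and $\varepsilon>0$ there is $U\in\mathcal U$ supported in $B_1(0)$ such that $\|U\|_*<\varepsilon$, $A+U'\in\mathcal A$ everywhere, and $A+U'=M$ near the origin.*

**Proof.** Take a smooth path $\Gamma\colon\mathbb R\to\mathcal A$ equal to $M$ on $(-\infty,-2]$ and to $A$ on $[-1,\infty)$. For $s>0$ set $R(x):=\Gamma(s\log\|x\|)-A$. Define $U(x):=R(x)x$, or $U(x):=\nabla\frac12\langle R(x)x,x\rangle$ in the symmetric case.

Then $U(x)=(M-A)x$ near the origin, $U$ vanishes for $\|x\|\ge e^{-1/s}$, and $U'=R+O(s)$ uniformly as $s\downarrow0$. The range of $\Gamma$ is compact, so $A+U'\in\mathcal A$ for small $s$. Since $\Gamma$ is Lipschitz and $\log\|x\|$ has bounded mean oscillation [9], the BMO seminorm of $U'$ is $O(s)$. Hence $\|U\|_*\to0$. $\square$

## 3 Prescribing Derivatives along Newton Sequences

This section contains the main construction. Subsection 3.1 states the result and proves two preparatory lemmas. Subsection 3.2 steers the sequences that pass through one ball. Subsection 3.3 iterates this operation and passes to the limit.

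### 3.1 Description of the Result and Preparation

Equip $\mathcal Z:=\mathcal X\times\mathbb R^n\times\mathbb R^n\times\operatorname{cl}\mathcal A$ with the maximum of the four metrics.

**Definition 3.1 (rules).** A *rule* is an open set $\mathcal G\subset\mathcal Z$ such that, whenever $F\in\mathcal S$ and $F(x)\ne y$, there is $A\in\operatorname{cl}\mathcal A$ with $(F,x,y,A)\in\mathcal G$.

By openness, the matrix $A$ can be taken in $\mathcal A$.

**Theorem 3.2 (every rule can be enforced almost everywhere).** *Let $\mathcal G$ be a rule, let $F\in\mathcal S$, and let $\varepsilon>0$. There is $H\in\mathcal X$ with $\|H-F\|_*<\varepsilon$ and $H'\in\operatorname{cl}\mathcal A$ almost everywhere such that the following hold for almost every $(x^0,y)\in\mathbb R^{2n}$:*

**(i)** *The method (1.2) generates a unique sequence, and $H$ is Fréchet differentiable at all its terms.*

**(ii)** *$(H,x^k,y,H'(x^k))\in\mathcal G$ for all $k\ge2$.*

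Fix a rule $\mathcal G$. We give $\omega=(x^0,y)$ the standard Gaussian distribution, which has the same null sets as Lebesgue measure. For $F\in\mathcal S$, the Newton iterates $x_F^k$ are continuous functions of $\omega$. Put
$$s_F^k:=\big(F,x_F^k,y,F'(x_F^k)\big),\qquad\ell_F:=\sup\{l\ge1\mid s_F^k\in\mathcal G\text{ for }2\le k\le l\}.$$

Below, $m=m(\omega)$ always denotes a bounded measurable function with positive integer values. We call $G\in\mathcal S$ *$(\eta,m)$-close to $F$ at $\omega$* if
$$\|G-F\|_\infty\le\eta\quad\text{and}\quad c(G-F;x_G^k)\le\eta\ \text{ for }0\le k\le m.$$
This holds at every $\omega$ when $\|G-F\|_{C^1}\le\eta$.

**Lemma 3.3 (stability of finitely many iterates).** *Let $F,\Phi\in\mathcal S$ with $F-\Phi\in\mathcal U$. Fix $m$, a positive measurable function $\theta(\omega)$, and $\varepsilon>0$. There is $\eta>0$ such that for every $G\in\mathcal S$ the numbers*
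$$\operatorname{dist}(s_G^k,s_F^k),\qquad\|x_G^{k+1}-x_F^{k+1}\|,\qquad|c(G-\Phi;x_G^k)-c(F-\Phi;x_F^k)|,\qquad0\le k\le m,\tag{3.1}$$
*are less than $\theta(\omega)$ wherever $G$ is $(\eta,m)$-close to $F$, except on a set of probability less than $\varepsilon$.*

**Proof.** Otherwise there are $\eta_i\to0$ and mappings $G_i$ whose exceptional sets have probability at least $\varepsilon$. After passing to a subsequence, some $\omega$ belongs to all of them. Fix this $\omega$.

If $k\le m$ and $x_{G_i}^k\to x_F^k$, then closeness gives
$$G_i(x_{G_i}^k)\to F(x_F^k),\qquad G_i'(x_{G_i}^k)\to F'(x_F^k),$$
and hence $x_{G_i}^{k+1}\to x_F^{k+1}$. By induction the first two numbers in (3.1) tend to zero. So does the third, because $c(G_i-F;x_{G_i}^k)\to0$ and $c(F-\Phi;\cdot)$ is continuous. This contradicts the choice of $\omega$. $\square$

Thus open conditions on the quantities compared in (3.1) persist under sufficiently close perturbations, up to an arbitrarily small loss of probability.

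Let $\Omega_F$ be the open set of points near which $F$ is affine. For $x\in\Omega_F$, let $T_x$ be the inverse of the affine mapping that agrees with $F$ near $x$. The assignment $x\mapsto T_x$ is locally constant, it takes countably many values, and
$$x_F^{k+1}=T_{x_F^k}(y)\quad\text{whenever }x_F^k\in\Omega_F.\tag{3.2}$$

**Lemma 3.4 (locally affine approximation without termination).** *Given $F\in\mathcal S$, $K\in\mathbb N$ and $\eta>0$, there is $u\in\mathcal U$ with $\|u\|_{C^1}+\|u\|_*<\eta$ such that $G:=F+u\in\mathcal S$ and, with probability greater than $1-\eta$,*
$$x_G^0,\ldots,x_G^K\in\Omega_G\quad\text{and}\quad G(x_G^K)\ne y.$$

**Proof.** Restrict $\omega$ to a bounded set of probability greater than $1-\eta/2$. Choose a ball $B$ whose interior contains $x_G^0,\ldots,x_G^K$ for all these $\omega$ and all $G\in\mathcal S$ with $\|G-F\|_\infty\le1$. All perturbations below are supported in the concentric ball $2B$. If they are small in $C^1$, they are therefore small in $\|\cdot\|_*$ and keep us in $\mathcal S$.

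First approximate $F$ in $C^1(2B)$ by a polynomial mapping $P$ with $P'\in\mathbb L$, of degree at most some $d\ge3$. On the space of such polynomials, the Newton residual $P(x^K)-y$ is a rational function of $(P,\omega)$. It is not identically zero: for $P_i(x)=x_i+x_i^3$, $y=0$ and $x^0=(1,\ldots,1)$, each coordinate is iterated by $t\mapsto2t^3/(1+3t^2)$ and stays positive. By Fubini's theorem we may choose $P$ so that the residual is nonzero for almost every $\omega$. Adding a cut-off of $P-F$ to $F$ gives a mapping in $\mathcal S$ that equals $P$ on $B$.

Next we make this mapping affine near almost every point of $O_1:=\operatorname{int}B$. At stage $i$, choose finitely many disjoint small balls in the open set $O_i$ covering at least half of its measure. On each ball, add the cut-off (2.2), with $\theta=1/2$, of the difference between the affine Taylor polynomial at the center and the current mapping. Remove the closed half-balls from $O_i$ to obtain $O_{i+1}$. Then $|O_i|\to0$, and later stages do not alter earlier half-balls. With sufficiently small radii, the $C^1$ norms of the corrections have an arbitrarily small sum.

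The limit $G$ satisfies $|B\setminus\Omega_G|=0$. By Lemma 3.3 we may keep $G(x_G^K)\ne y$ with a further loss of probability less than $\eta/2$. Finally, suppose that $x^0\in\Omega_G$ and that $y$ avoids the countably many null sets $T_x^{-1}(B\setminus\Omega_G)$ associated with $G$. Then (3.2) gives $x_G^k\in\Omega_G$ for all $k\le K$. $\square$

### 3.2 Local Steering

Formula (3.2) has a useful consequence. After a small set of pairs $\omega$ is discarded, the position of an iterate $x^k$ with $k\ge1$ determines $y$ up to finitely many possibilities. We scatter traps at random and look for one slight rescaling of the derivative at $x^k$ that suits all these possibilities. The starting point carries no such information about $y$, which is why the rule is enforced only from $x^2$ on.

**Lemma 3.5 (steering in one ball).** *Let $F\in\mathcal S$, let $Q$ be an open ball, and let $E\subset\mathbb R^{2n}$ be a measurable set on which:*

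**(a)** *$m\le\ell_F$;*

**(b)** *$x_F^0,\ldots,x_F^{m+1}\in\Omega_F$ and $F(x_F^{m+1})\ne y$;*

**(c)** *no two consecutive points among $x_F^0,\ldots,x_F^m$ both lie in $Q$.*

*Then for every $\eta>0$ there is $G\in\mathcal S$ with $G-F\in\mathcal U$ and $\|G-F\|_*<\eta$ such that, on $E$ outside a set of probability less than $\eta$, the mapping $G$ is $(\eta,m)$-close to $F$ and*
$$x_F^m\in Q\ \Longrightarrow\ s_G^{m+1}\in\mathcal G.$$

**Proof.** Write $x^k:=x_F^k$.

*Step 1: reduction to finitely many affine mappings.* By (3.2), after removing a null set from $E$ we have $x^k\notin\partial Q$ for $k\le m+1$. We may also assume that distinct mappings in the countable family $\{T_x\}$ take distinct values at $y$. Discarding probability less than $\eta/3$, we may further assume that $E$ is compact and that $m$ is continuous on $E$. The mappings $T_{x^k}$ with $k\le m$ and $\omega\in E$ then form a finite family $\mathcal T$.

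For $T\in\mathcal T$ define the compact set
$$Z_T:=\{x^k(\omega)\mid\omega\in E,\ 1\le k\le m,\ x^k\in Q,\ T_{x^{k-1}}=T\}$$
and the continuous mapping $N_T(x):=T_x(T^{-1}x)$ on $Z_T$. If $x=x^k(\omega)$ is represented as in this definition, then $T^{-1}x=y$ and $N_T(x)=x^{k+1}$. A solution is a fixed point of the iteration, so (b) gives
$$F(N_T(x))\ne T^{-1}x,\qquad N_T(x)\ne x\qquad\text{for }x\in Z_T.\tag{3.3}$$
Moreover,
$$N_T(x)\ne N_{\widetilde T}(x)\qquad\text{for }T\ne\widetilde T,\ x\in Z_T\cap Z_{\widetilde T},\tag{3.4}$$
since equality would imply $T(y)=\widetilde T(y)$ for $y=T^{-1}x$.

*Step 2: the desired derivatives.* For $x\in Z_T$, call the pair $(T,x)$ *settled* if the matrix $M_T(x):=F'(N_T(x))$ satisfies
$$\big(F,N_T(x),T^{-1}x,M_T(x)\big)\in\mathcal G.\tag{3.5}$$
For the other pairs, use (3.3) and Definition 3.1 to choose $M_T(x)\in\mathcal A$ satisfying (3.5). Since $Z_T$ is compact and $\mathcal G$ is open, the functions $M_T$ can be taken Borel measurable with values in a nonempty finite set $\mathcal M\subset\mathcal A$.

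If $x^m\in Q$, let $\sigma(\omega)$ be the point (3.5) for $x=x^m$ and $T=T_{x^{m-1}}$. Choose $\theta>0$ with two properties:

- The balls $B_{2\theta}(x^k)$, for $k\le m+1$ and $\omega\in E$, lie in $\Omega_F\setminus\partial Q$.
- The $\theta$-neighborhood of $\sigma(\omega)$ lies in $\mathcal G$, except for $\omega$ in a set of probability less than $\eta/3$.

Let $W$ be the union of the corresponding balls $B_\theta(x^k)$. It is compact, and $F'(W)$ is finite. Fix $\beta>0$ with
$$3(\#\mathcal T+2)\Lambda^n\beta<\eta/3.\tag{3.6}$$

*Step 3: random traps.* For $A\in F'(W)$ and $M\in\mathcal M$, take $U_{A,M}$ from Lemma 2.2, with a number $\varepsilon$ specified below. Choose $\rho\in(0,1/2)$ such that $A+U_{A,M}'=M$ on $B_{2\rho}(0)$ for all these pairs. Choose $\lambda>0$ with $5^n\alpha_n\lambda|W|\le\beta$.

For $0<\delta<\min\{1,\theta\}$, let $\Pi$ be a Poisson point process in $\mathbb R^n$ of intensity $\lambda\delta^{-n}$. Give its points $p$ independent marks $M(p)$, uniformly distributed in $\mathcal M$. Retain those $p\in\Pi\cap W$ that have no other point of $\Pi$ within distance $4\delta$, and put
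$$u(x):=\sum_{p\text{ retained}}\delta\,U_{F'(p),M(p)}\Big(\frac{x-p}\delta\Big).$$
The balls $B_\delta(p)$ in this sum are disjoint and $F$ is affine on each of them. Hence $F+u\in\mathcal S$.

We have $\|u\|_\infty\le\varepsilon\delta$ and $\|u\|_*\le C_0\varepsilon$, where $C_0$ depends only on $n$ and $W$. Indeed, a ball of radius $r\le\delta$ meets at most one of the balls $B_\delta(p)$. A ball of radius $r>\delta$ meets at most $(3r/\delta)^n$ of them, and each contributes at most $\varepsilon\delta^n$ to $\int\|u'\|$. We take $\varepsilon$ so that $\max\{1,C_0\}\varepsilon<\eta/2$.

Call a point *clear* if its distance from $\Pi$ is at least $2\delta$. Then
$$u=0\text{ near }x\quad\text{and}\quad c(u;x)\le\varepsilon\qquad\text{for every clear }x.\tag{3.7}$$
The set $X_1$ of points of $W$ that are not clear has expected measure at most $\beta$.

*Step 4: choice of step lengths.* For $x\in Z_T$, say that a point $z$ *suits* $(T,x)$ in the following cases:

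- The pair is settled, and $B_{5\delta}(z)$ contains no point of $\Pi$.
- The pair is not settled, $B_{5\delta}(z)$ contains exactly one point of $\Pi$, and this point lies in $B_{\rho\delta}(z)$ and has the mark $M_T(x)$.

For a fixed $z$, these events have the respective probabilities
$$e^{-5^n\alpha_n\lambda}\qquad\text{and}\qquad\frac{\alpha_n\rho^n\lambda}{\#\mathcal M}\,e^{-5^n\alpha_n\lambda}.$$
Their minimum $p_0>0$ does not depend on $\delta$. Choose $J\in\mathbb N$ with $(1-p_0^{\#\mathcal T})^J|Q|\le\beta$.

From now on we take $\tau\in(0,1)$ sufficiently small, and then $\delta$ sufficiently small depending on $\tau$. The constants in $O(\cdot)$ are independent of $\tau$, $\delta$ and $\Pi$. Put
$$t_j:=j\tau/J,\qquad z_{T,j}(x):=x+(1+t_j)\big(N_T(x)-x\big),\qquad j=1,\ldots,J.$$

Fix $x\in Z:=\bigcup_TZ_T$. By (3.3), (3.4) and compactness, the points $z_{T,j}(x)$ with $x\in Z_T$ are pairwise distinct for small $\tau$, and their distances have a positive lower bound independent of $x$. For small $\delta$ the balls of radius $5\delta$ around them are disjoint, so the corresponding events are independent.

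Call $j$ *successful* at $x$ if $z_{T,j}(x)$ suits $(T,x)$ for every $T$ with $x\in Z_T$. The probability that no index is successful is at most $(1-p_0^{\#\mathcal T})^J$. Hence the set $X_2\subset Z$ of points with no successful index has expected measure at most $\beta$.

Fix a locally finite realization of $\Pi$ with $|X_1|+|X_2|\le2\beta$. For $x\in Z\setminus X_2$, let $j(x)$ be the least successful index and set
$$V(x):=\Big(\frac1{1+t_{j(x)}}-1\Big)F'(x).$$
Set $V:=0$ elsewhere in $Q$. Lemma 2.1 gives $v\in\mathcal U$ supported in $Q$ such that
$$\|v\|_\infty\le\frac{\rho\delta}{2\Lambda},\qquad\|v'\|_\infty=O(\tau),\qquad v'=V\text{ on }Q\setminus X_3,\qquad|X_3|\le\beta.$$

Define $G:=F+u+v$. On $Q$, the values of $(F+u)'$ lie in the union of $F'(\operatorname{cl}Q)$ and the ranges of the mappings $A+U_{A,M}'$. This is a compact subset of $\mathcal A$ independent of $\tau$, $\delta$ and $\Pi$. Thus $G\in\mathcal S$ and $\|G-F\|_*<\eta$ for small $\tau$ and $\delta$.

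*Step 5: the new iterates.* Write $\tilde x^k:=x_G^k$ and $X:=X_1\cup X_2\cup X_3$. For fixed $x^0$, each of the points $\tilde x^1$ and $T(y)$, $T\in\mathcal T$, is an affine function of $y$ with a $\Lambda$-Lipschitz inverse. By (3.6), after discarding probability less than $\eta/3$, these points and $x^0$ all avoid $X$.

For every remaining $\omega\in E$ and $0\le k\le m$, we claim that
$$\tilde x^k\text{ is clear},\qquad\tilde x^k\in B_\theta(x^k),\qquad\tilde x^k=x^k\text{ unless }k\ge1\text{ and }x^{k-1}\in Q.\tag{3.8}$$
This holds for $k=0$. Assume it for some $k<m$ and distinguish three cases.

If $x^k\notin Q$, then $G=F$ near $\tilde x^k$, and $F$ is affine on $B_{2\theta}(x^k)$. By (3.2) we get $\tilde x^{k+1}=x^{k+1}\in W\setminus X_1$.

If $k=0$ and $x^0\in Q$, then $G=F+v$ near $x^0$. Hence $\|\tilde x^1-x^1\|=O(\tau+\delta)<\theta$, and $\tilde x^1\in W\setminus X_1$.

If $k\ge1$ and $x:=x^k\in Q$, then $\tilde x^k=x$ by (c). Put $T:=T_{x^{k-1}}$ and $j:=j(x)$. Since $x\in Z_T\setminus X$, we have $G'(x)=F'(x)/(1+t_j)$, and therefore
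$$\tilde x^{k+1}=z_{T,j}(x)-(1+t_j)F'(x)^{-1}v(x).$$
It follows that
$$\|\tilde x^{k+1}-z_{T,j}(x)\|\le\rho\delta,\qquad\|\tilde x^{k+1}-x^{k+1}\|=O(\tau+\delta).\tag{3.9}$$
The pair $(T,x)$ is settled by (a), because $2\le k+1\le m$. Hence $\tilde x^{k+1}$ is clear, and (3.8) is proved.

By (3.7) and (3.8), we have $c(G-F;\tilde x^k)\le\varepsilon+O(\tau)<\eta$ for $k\le m$. Thus $G$ is $(\eta,m)$-close to $F$.

Finally, suppose that $x^m\in Q$. The derivation of (3.9) applies also to $k=m$. If $(T,x^m)$ is settled, then $\tilde x^{m+1}$ is clear. Otherwise the point $p\in\Pi$ near $z_{T,j}(x^m)$ lies in $W$, is retained, and satisfies $\|\tilde x^{m+1}-p\|\le2\rho\delta$. In both cases
$$(F+u)'(\tilde x^{m+1})=M_T(x^m).$$
Consequently $\operatorname{dist}(s_G^{m+1},\sigma(\omega))=O(\tau+\delta)<\theta$. This gives $s_G^{m+1}\in\mathcal G$ outside the exceptional set of Step 2. $\square$

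### 3.3 Global Construction

Applying Lemma 3.5 to finitely many small balls in turn enforces the rule for one more step.

**Proposition 3.6 (extension by one step).** *Let $F\in\mathcal S$, $m\le\ell_F$ and $\eta>0$. There is $G\in\mathcal S$ with $G-F\in\mathcal U$ and $\|G-F\|_*<\eta$ such that, with probability greater than $1-\eta$, the mapping $G$ is $(\eta,m)$-close to $F$ and $\ell_G\ge m+1$.*

**Proof.** Lemmas 3.4 and 3.3 give $G_0\in\mathcal S$ with $G_0-F\in\mathcal U$ and $\|G_0-F\|_*<\eta$ such that, with probability greater than $1-\eta$, the mapping $G=G_0$ satisfies $x_G^{k+1}\ne x_G^k$ for $k\le m$ and
$$\ell_G\ge m,\qquad c(G-F;x_G^k)<\eta\ \text{ for }k\le m.\tag{3.10}$$
We can then choose $r>0$, open balls $Q_1,\ldots,Q_N$ of diameter $r$, and a measurable index $\iota(\omega)\in\{1,\ldots,N\}$ such that, still with probability greater than $1-\eta$, the mapping $G=G_0$ also satisfies
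$$\|x_G^{k+1}-x_G^k\|>r\ \text{ for }k\le m,\qquad x_G^m\in Q_\iota.\tag{3.11}$$

We construct $G_1,\ldots,G_N\in\mathcal S$ with $G_i-F\in\mathcal U$ and $\|G_i-F\|_*<\eta$ such that, with probability greater than $1-\eta$, the mapping $G=G_i$ satisfies (3.10), (3.11) and
$$\ell_G\ge m+1\quad\text{if }\iota\le i.\tag{3.12}$$

Given $G_{i-1}$, put $m_i:=m+1$ where $\iota<i$, and $m_i:=m$ elsewhere. All the conditions already obtained are open, and the bounds on the norm and the probability are strict. By Lemma 3.3, applied with $m_i$, they survive the perturbations of Lemmas 3.4 and 3.5 when the tolerances there are small enough.

First use Lemma 3.4 to obtain, in addition, hypothesis (b) of Lemma 3.5 for $m_i$. Hypothesis (a) follows from (3.10) and from (3.12) for $i-1$, and hypothesis (c) follows from (3.11). Lemma 3.5 with $Q=Q_i$ now yields $G_i$, since it enforces the rule at step $m+1$ where $\iota=i$. The mapping $G_N$ has the required properties. $\square$

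**Proof of Theorem 3.2.** Put $D(s):=\min\{1,\operatorname{dist}(s;\mathcal Z\setminus\mathcal G)\}$. Starting from $F_1:=F$, we construct mappings $F_j\in\mathcal S$. Write $x_j^k$ and $s_j^k$ for their iterates and states, and let $m_j:=\min\{\ell_{F_j},j\}$.

By Proposition 3.6 and Lemma 3.3, we can choose $F_{j+1}$ with $F_{j+1}-F_j\in\mathcal U$ and $\|F_{j+1}-F_j\|_*<2^{-j}\varepsilon$ so that, outside a set of probability at most $2^{-j}$,
$$\begin{aligned}
&m_{j+1}\ge m_j+1,\\
&\operatorname{dist}(s_{j+1}^k,s_j^k)\le2^{-j}&&\text{for }k\le m_j,\\
&D(s_{j+1}^k)\ge(1-2^{-j})D(s_j^k)>0&&\text{for }2\le k\le m_j,\\
&c(F_{j+1}-F_i;x_{j+1}^k)\le c(F_j-F_i;x_j^k)+2^{-j}&&\text{for }k\le m_j,\ i\le j.
\end{aligned}\tag{3.13}$$
The mappings $F_j$ converge to some $H\in\mathcal X$ with $\|H-F\|_*<\varepsilon$. Their derivatives converge in $L^1_{\rm loc}$, so $H'\in\operatorname{cl}\mathcal A$ almost everywhere.

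By the Borel–Cantelli lemma, almost every $\omega$ satisfies (3.13) for all large $j$. Fix such an $\omega$. Then $m_j\to\infty$, and for each $k$ the states $s_j^k$ converge to some $(H,x^k,y,A_k)$. For $k\ge2$ this limit belongs to $\mathcal G$, because $\prod_j(1-2^{-j})>0$. Passing to the limit in the Newton formula gives
$$x^{k+1}=x^k+A_k^{-1}(y-H(x^k)).$$

It remains to show that $A_k$ is the Fréchet derivative of $H$ at $x^k$. For large $i$ and all $j\ge i$, the last line of (3.13) gives $c(F_j-F_i;x_j^k)\le2^{1-i}$. Letting $j\to\infty$, we obtain
$$c(H-F_i;x^k)\le2^{1-i},\qquad\|A_k-F_i'(x^k)\|\le2^{1-i}.$$
Since $F_i$ is differentiable,
$$\limsup_{h\to0}\frac{\|H(x^k+h)-H(x^k)-A_kh\|}{\|h\|}\le2^{2-i}.$$
Letting $i\to\infty$ completes the proof. $\square$

## 4 Divergence Almost Everywhere and Discussion of Its Sharpness

We can now answer the question from Section 1.

**Theorem 4.1 (divergence for almost all data).** *Let $n\ge2$ and $\kappa>1$. There is a bijection $H\colon\mathbb R^n\to\mathbb R^n$ with*
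$$\|x-x'\|\le\|H(x)-H(x')\|\le\kappa\|x-x'\|\quad\text{for all }x,x'\tag{4.1}$$
*that has the following property. For almost every $(x^0,y)$, the method (1.2) generates a unique sequence, $H$ is differentiable at all its terms, and, with $\bar x:=H^{-1}(y)$,*
$$\|x^{k+1}-\bar x\|>2\|x^k-\bar x\|>0\quad\text{for all }k\ge2.$$

**Proof.** Let $\mathcal A$ consist of the matrices with positive determinant and all singular values in $(1,\kappa)$. This set is open, and it is connected by the polar decomposition. Every mapping in $\mathcal X$ satisfies (4.1). Define the open set $\mathcal G$ by
$$\|x+A^{-1}(y-F(x))-F^{-1}(y)\|>2\|x-F^{-1}(y)\|>0.$$

Let $F\in\mathcal S$ and $e:=x-F^{-1}(y)\ne0$. Since $\|(F^{-1})'\|<1$ everywhere, the vector $w:=y-F(x)$ satisfies $\|w\|>\|e\|$. As $n\ge2$, there is a rotation $A\in\operatorname{cl}\mathcal A$ for which $A^{-1}w$ is a positive multiple of $e$. Then $\|e+A^{-1}w\|>2\|e\|$. Hence $\mathcal G$ is a rule, and Theorem 3.2 applies. $\square$

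Under (4.1), no step can increase the error by more than the factor $1+\kappa$. The factor $2$ is therefore optimal as $\kappa\downarrow1$. The next result shows that the restriction $k\ge2$ is also optimal.

**Theorem 4.2 (the first two steps are superlinear in probability).** *Let $H\colon\mathbb R^n\to\mathbb R^n$ be locally Lipschitzian and metrically regular around every point, and let $O$ be a nonempty bounded open set. Choose $\bar x$ uniformly in $O$, put $y:=H(\bar x)$, and choose $x^0$ uniformly in $B_r(\bar x)$. For every $\varepsilon>0$, with probability tending to one as $r\downarrow0$, the mapping $H$ is differentiable at $x^0$ and $x^1$, and*
$$\|x^1-\bar x\|\le\varepsilon\|x^0-\bar x\|,\qquad\|x^2-\bar x\|\le\varepsilon\|x^1-\bar x\|.$$

**Proof.** Assume $\varepsilon\le1/2$ and fix $\beta>0$. The theorems of Rademacher, Lusin and Egorov give a compact set $C\subset O$ with $|O\setminus C|<\beta$ on which $H'$ is continuous and the differentiability of $H$ is uniform. For all small $r$ and all $x\in C$, we therefore have $B_{2r}(x)\subset O$ and
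$$\|H'(x)^{-1}(H(a)-H(b))-(a-b)\|\le\varepsilon\|a-b\|\quad\text{for }a,b\in C\cap B_r(x).\tag{4.2}$$
Taking $a=\bar x$ and $b=x$ shows that the conclusion holds whenever $\bar x,x^0,x^1\in C$.

The probability that $\bar x\notin C$ or $x^0\notin C$ is at most $2\beta/|O|$. For fixed $x^0\in C$, consider the mapping
$$\bar x\mapsto x^1=x^0+H'(x^0)^{-1}(H(\bar x)-H(x^0))$$
on $C\cap B_r(x^0)$. By (4.2), it takes values in $B_{2r}(x^0)$ and has a $2$-Lipschitz inverse. Hence the probability that $\bar x,x^0\in C$ and $x^1\notin C$ is at most
$$\frac1{|O|\alpha_nr^n}\int_C2^n\,|B_{2r}(x^0)\setminus C|\,dx^0\le\frac{4^n\beta}{|O|}.$$
Since $\beta$ is arbitrary, the theorem follows. $\square$

Next we discuss the roles of directional differentiability and of the dimension. Call $\bar x$ *attracting* if there is $q<1$ such that, for $y=H(\bar x)$, every step of (1.2) from a point near $\bar x$ multiplies the distance to $\bar x$ by at most $q$.

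**Proposition 4.3 (obstructions to divergence almost everywhere).** *Let $H\colon\mathbb R^n\to\mathbb R^n$ be locally Lipschitzian and metrically regular around every point.*

**(a)** *If $H$ is directionally differentiable everywhere, then the attracting points contain an open dense set.*

**(b)** *If $n=1$, then every open interval contains a set of attracting points of positive measure.*

**Proof.** (a) The directional derivatives along the coordinate vectors are pointwise limits of continuous functions. By Baire's theorem they have a dense set of common continuity points $a$. They are the columns of $H'$ almost everywhere, so $H$ is strictly differentiable at each such $a$. The matrix $A:=H'(a)$ is nonsingular by metric regularity.

On a small open ball around $a$, the mapping $H-A$ has a Lipschitz constant $\varepsilon<1/(3\|A^{-1}\|)$. For $x^k$ and $\bar x$ in this ball, (2.1) gives
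$$\|x^{k+1}-\bar x\|\le\frac{2\varepsilon}{\|A^{-1}\|^{-1}-\varepsilon}\,\|x^k-\bar x\|,$$
and the factor is less than one.

(b) The function $H$ is continuous and open, hence strictly monotone, say increasing. On a bounded open interval, let $L$ be a Lipschitz constant of $H$, and let $a:=\operatorname{ess\,inf}H'$. Metric regularity gives $a>0$. The points $\bar x$ of the interval with $H'(\bar x)<2a$ form a set of positive measure.

Near such a point, the secant slope $s$ between $x^k$ and $\bar x$ lies in $[a,a']$ for some fixed $a'<2a$. A step multiplies the error by $1-s/A_k$ with $A_k\in[a,L]$. These factors lie in a compact subset of $(-1,1)$. $\square$

Part (a) shows that Theorem 4.1 has no counterpart for the directionally differentiable mappings of [15]. The phenomenon belongs to the wider class for which (1.2) was designed. The set in part (b), although of positive measure, can be very small.

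**Example 4.4 (failure outside a small set in dimension one).** Let $n=1$, $\mathcal A=(1,\kappa)$ and $2<2b<s<\kappa$. Apply Theorem 3.2 to the function $x\mapsto sx$ and the rule given by $F(x)\ne y$ and $A<b$. Since $\|H'-s\|_{L^1}<\varepsilon$, we have $H'(H^{-1}(y))>2b$ for all $y$ outside a set $Y$ of measure at most $\kappa\varepsilon/(s-2b)$.

For almost every $(x^0,y)$ with $y\notin Y$, the errors are nonzero, and for $k\ge2$ they increase whenever $x^k$ is near $\bar x$. Thus the iterates do not converge to the solution.

## 5 Application to Strongly Convex Minimization

For $\kappa>1$, let $\mathcal F_\kappa$ be the class of $C^1$ functions $f\colon\mathbb R^n\to\mathbb R$ such that $f-\frac12\|\cdot\|^2$ and $\frac\kappa2\|\cdot\|^2-f$ are convex. With $H=\nabla f$, the iteration (1.2) is Newton's method for minimizing the tilted function $f-\langle y,\cdot\rangle$; cf. [14]. We write $\bar x$ for the minimizer. All matrices in $\partial_CH$ are symmetric and lie between $I$ and $\kappa I$.

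We first record the standard worst-case estimate and examine its borderline case.

**Proposition 5.1 (convergence for condition number at most two).** *Let $f\in\mathcal F_\kappa$. Every step of (1.2) satisfies*
$$\|x^{k+1}-\bar x\|\le(\kappa-1)\|x^k-\bar x\|.\tag{5.1}$$
*If $\kappa=2$, there is a set of vectors $y$ of positive measure for which every sequence generated by (1.2) converges to $\bar x$.*

**Proof.** Put $e:=x^k-\bar x$, $w:=H(x^k)-y$ and $A:=A_k$. The new error is $A^{-1}z$, where
$$z:=Ae-w=\big(A-\tfrac{\kappa+1}2I\big)e+\big(\tfrac{\kappa+1}2e-w\big).$$
Both summands have norm at most $\frac{\kappa-1}2\|e\|$, which proves (5.1).

If equality holds in (5.1), then both summands equal $z/2$, $Az=z$ and $\|z\|=(\kappa-1)\|e\|$. Taking the inner product of the first summand with $z$ gives $\|z\|^2=-(\kappa-1)\langle e,z\rangle$. Hence $z=-(\kappa-1)e$, and so equality forces $w=\kappa e$.

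Now let $\kappa=2$, and put
$$g:=\|\cdot\|^2-f,\qquad L:=\{v\mid\langle\nabla g(\cdot),v\rangle\text{ is constant}\}.$$
For $v\in L$ we have $Av=2v$ and $\langle w,v\rangle=2\langle e,v\rangle$. Thus $x^k-\bar x\in L^\perp$ for $k\ge1$, and we may assume $L^\perp\ne\{0\}$.

Let $g_0:=g|_{L^\perp}$. Up to a linear function, $g$ is the composition of $g_0$ with the orthogonal projection onto $L^\perp$. The range of $\nabla g_0$ lies in no hyperplane of $L^\perp$. It lies between the domain of the convex conjugate $g_0^*$ and the relative interior of that domain, so it has nonempty interior. By the area formula [6], the Hessian of $g_0$ is nonsingular on a set of positive measure.

Let $\bar x$ project into this set. The fibers of the gradient of a convex function are convex, so $\nabla g(\bar x+e)\ne\nabla g(\bar x)$ for all nonzero $e\in L^\perp$. This means $w\ne2e$. Consequently $\|e-A^{-1}w\|/\|e\|<1$, uniformly for $I\preceq A\preceq2I$ and for $e$ in any compact subset of $L^\perp\setminus\{0\}$. The errors are nonincreasing in norm, so they tend to zero. These points $\bar x$ form a set of positive measure, and so do their images under the bi-Lipschitz mapping $H$. $\square$

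For $n\ge2$, discarding null sets of tilts and starting points does not improve the rate in (5.1).

**Theorem 5.2 (the worst-case rate is approached almost everywhere).** *Let $n\ge2$, $\kappa>1$ and $0<q<\kappa-1$. There are $f\in\mathcal F_\kappa$ and $c>0$ such that, for almost every $(x^0,y)$, the function $f$ is twice differentiable at all the iterates of (1.2), and*
$$\|x^{k+j}-\bar x\|\ge c\,q^j\|x^k-\bar x\|>0\quad\text{for all }k\ge2,\ j\ge0.$$

**Proof.** Choose $q<q_1<q_2<\kappa-1$, and let
$$\mathcal A:=\{A=A^T\mid I\prec A\prec\kappa I,\ \lambda_{\max}(A)>1+q_2\}.$$
This set is open among symmetric matrices. It is connected, since it contains the segment from each of its elements $A$ to $\lambda_{\max}(A)I$.

For $F\in\mathcal X$, let $V_j(F,x,y)$ be the maximum of $\|z^j-F^{-1}(y)\|$ over all sequences
$$z^0=x,\qquad z^{i+1}=z^i+A_i^{-1}(y-F(z^i)),\qquad A_i\in\operatorname{cl}\mathcal A.\tag{5.2}$$
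These functions are continuous, and $V_j\le(1+\kappa)^jV_0$.

*Step 1: affine mappings.* Let $F(z)=y+M(z-\bar x)$ with $M\in\operatorname{cl}\mathcal A$, and let $e:=x-\bar x$. Take a unit eigenvector $v$ of $M$ with eigenvalue $\lambda\ge1+q_2$.

The set $\{A^{-1}\mid A\in\mathcal A\}$ contains a closed ball of symmetric matrices with some center $C$ and radius $a>0$. Choose a symmetric orthogonal matrix $R$ with $RMe=\|Me\|v$. One of the two choices $A_0^{-1}=C\pm aR$ gives
$$|\langle z^1-\bar x,v\rangle|\ge a\|Me\|\ge a\|e\|.$$
For $i\ge1$ take $A_i:=\kappa I-(\kappa-1)vv^T$, which belongs to $\operatorname{cl}\mathcal A$ because $n\ge2$. Each such step multiplies the $v$-component of the error by $1-\lambda$. We may therefore fix $N$, independently of $M$ and $e$, such that
$$V_N\ge a\,q_2^{N-1}V_0\ge2q_1^NV_0\tag{5.3}$$
for all these affine mappings.

*Step 2: the rule.* Put
$$\Psi:=\max_{0\le j<N}q_1^{-j}V_j,\qquad x^+(A):=x+A^{-1}(y-F(x)).$$
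Define $\mathcal G$ by the conditions $F(x)\ne y$ and
$$\Psi(F,x^+(A),y)>\frac q{q_1}\max_{M\in\operatorname{cl}\mathcal A}\Psi(F,x^+(M),y).\tag{5.4}$$
When $F(x)\ne y$, the point $x^+(M)$ is not constant in $M$, so the maximum is positive. Any maximizer then satisfies (5.4), and $\mathcal G$ is a rule.

Apply Theorem 3.2 to this rule and a linear mapping in $\mathcal S$. We obtain $H=\nabla f$ with $f\in\mathcal F_\kappa$ such that the BMO seminorm of $H'$ is less than $\varepsilon$.

*Step 3: comparison with affine mappings.* On any ball $B_r(\bar x)$ there is $M\in\operatorname{cl}\mathcal A$ for which the mean of $\|H'-M\|$ is at most $2\varepsilon$. Indeed, take a value of $H'$ within $\varepsilon$ of its mean. Rescaling to the unit ball and applying the Arzelà–Ascoli theorem, we get
$$\|H(z)-H(\bar x)-M(z-\bar x)\|\le\nu(\varepsilon)r\quad\text{on }B_r(\bar x).$$
Here the function $\nu$ depends only on $n$ and $\kappa$, and $\nu(\varepsilon)\to0$ as $\varepsilon\to0$.

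Take $r=(1+\kappa)^N\|x-\bar x\|$. The first $N$ steps of (5.2) for $H$ stay in this ball. If the same matrices $A_i$ are used for $H$ and for its affine approximation, the two points $z^N$ differ by at most $N(1+\kappa)^{2N}\nu(\varepsilon)\|x-\bar x\|$. For sufficiently small $\varepsilon$, (5.3) therefore gives
$$V_N(H,x,y)\ge q_1^NV_0(H,x,y)\quad\text{for all }x,y.$$
It follows that
$$\max_{M\in\operatorname{cl}\mathcal A}\Psi(H,x^+(M),y)=q_1\max_{1\le j\le N}q_1^{-j}V_j(H,x,y)\ge q_1\Psi(H,x,y).$$
By (5.4), almost every Newton sequence satisfies $\Psi(H,x^{k+1},y)>q\,\Psi(H,x^k,y)>0$ for $k\ge2$. Since $\Psi$ lies between $V_0$ and a constant multiple of $V_0$, the theorem follows. $\square$

**Corollary 5.3 (exact threshold for divergence).** *There is $f\in\mathcal F_\kappa$ for which (1.2) fails to converge for almost every $(x^0,y)$ if and only if $n\ge2$ and $\kappa>2$. In that case $f$ can be chosen so that the iterates tend to infinity exponentially fast.*

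**Proof.** Sufficiency is Theorem 5.2 with $q>1$. Necessity follows from Propositions 4.3(b) and 5.1 and Fubini's theorem. $\square$

A line search restores convergence for strongly convex functions, but it need not restore superlinear convergence.

**Corollary 5.4 (Armijo line search).** *Let $n\ge2$, $\sigma\in(0,1/2)$ and $1<\kappa\le2(1-\sigma)$. Consider (1.2) with Armijo backtracking from the unit step, with parameter $\sigma$. There is $f\in\mathcal F_\kappa$ for which this method converges linearly, but not R-superlinearly, for almost every $(x^0,y)$.*

**Proof.** Put $\varphi:=f-\langle y,\cdot\rangle$. By (2.1), every Newton direction satisfies $\|d\|^2\le-\langle\nabla\varphi(x),d\rangle$. Hence
$$\varphi(x+d)-\varphi(x)\le\big(1-\tfrac\kappa2\big)\langle\nabla\varphi(x),d\rangle\le\sigma\langle\nabla\varphi(x),d\rangle.$$
The unit step is thus always accepted. The assertion follows from (5.1) and Theorem 5.2. $\square$

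## 6 Concluding Remarks

Metric regularity makes the Newton method based on graphical derivatives well defined. For Lipschitz mappings and typical data near a solution, it also gives two accurate steps. It does not give a third, even when the mapping is almost an isometry and is differentiable at every iterate. Approximation conditions such as (H2) of [7] therefore cannot be removed by passing to almost every right-hand side.

The construction relies on exact, undamped steps through formula (3.2). We do not know whether divergence almost everywhere can occur, with distortion close to one, for a fixed step length in $(0,1)$. Another question concerns directionally differentiable mappings. Proposition 4.3 gives them an open dense set of attracting points, but does not determine how small its measure can be.

## References

[1] G. Alberti, A Lusin type theorem for gradients, *J. Funct. Anal.* 100 (1991), 110–118.

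[2] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.

[3] J. Dudák and T. H. Steele, Typical dynamics of Newton's method (with erratum), arXiv:2402.14383.

[4] H. Gfrerer and J. V. Outrata, On a semismooth\* Newton method for solving generalized equations, arXiv:1904.09167.

[5] H. Gfrerer and J. V. Outrata, On the role of semismoothness in nonsmooth numerical analysis: Theory, arXiv:2405.14637.

[6] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[7] T. Hoheisel, C. Kanzow, B. S. Mordukhovich and H. Phan, Generalized Newton's method based on graphical derivatives, arXiv:1009.0410.

[8] F. John, Rotation and strain, *Comm. Pure Appl. Math.* 14 (1961), 391–413.

[9] F. John and L. Nirenberg, On functions of bounded mean oscillation, *Comm. Pure Appl. Math.* 14 (1961), 415–426.

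[10] P. D. Khanh, B. S. Mordukhovich, V. T. Phat and D. B. Tran, Globally convergent coderivative-based generalized Newton methods in nonsmooth optimization, arXiv:2109.02093.

[11] B. Kirchheim, *Rigidity and Geometry of Microstructures*, Lecture Note 16, Max Planck Institute for Mathematics in the Sciences, Leipzig, 2003.

[12] D. Klatte and B. Kummer, *Nonsmooth Equations in Optimization*, Kluwer, Dordrecht, 2002.

[13] B. Kummer, Newton's method for non-differentiable functions, in *Advances in Mathematical Optimization*, Akademie-Verlag, Berlin, 1988, 114–125.

[14] B. S. Mordukhovich and M. E. Sarabi, Generalized Newton algorithms for tilt-stable minimizers in nonsmooth optimization, *SIAM J. Optim.* 31 (2021), 1184–1214.

[15] J.-S. Pang, Newton's method for B-differentiable equations, *Math. Oper. Res.* 15 (1990), 311–341.

[16] L. Qi and J. Sun, A nonsmooth version of Newton's method, *Math. Program.* 58 (1993), 353–367.
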